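# Coordinate Descent in Any Order for Sums of Convex Ridge Functions: Path Length Is Bounded by Displacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact and inexact block coordinate descent for $F(x)=\sum_j g_j(\langle a_j,x\rangle)$, where the $g_j$ are arbitrary closed convex functions of one variable. We prove that the length of any portion of the trajectory is at most a constant times the distance between its endpoints. The constant depends only on the vectors $a_j$ and on two inexactness parameters. It is independent of the functions $g_j$ and of the order of the updates. Consequently, the iterates converge whenever a minimizer exists, with no assumption on curvature, growth, level sets or update order. For a smooth loss with a separable convex regularizer, we also obtain an $O(1/k)$ rate in the initial distance after $k$ sweeps of arbitrary lengths, and a linear rate under quadratic growth. The proof combines polyhedral certificates of descent with a Ramsey-type argument.

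**Keywords.** Inexact coordinate descent, free-steering order, monotropic programming, finite length, convergence of iterates.

## 1 Introduction

The subject of this paper is the problem

$$\text{minimize}\quad F(x):=\sum_{j=1}^m g_j(\langle a_j,x\rangle),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $a_1,\dots,a_m$ are the rows of a matrix $A$ and each $g_j:\mathbb R\to(-\infty,\infty]$ is closed, proper and convex. Its solution set $X^*$ may be unbounded.

These are the monotropic programs of Rockafellar [11]. They include linear models with any convex loss, any separable convex penalty and box constraints, as well as the duals of linearly constrained separable problems. They include the weighted $l_1$-regularized problem of Hua and Yamashita [6] whenever its outer function $g$ is separable or quadratic, as in the lasso and logistic regression.

When the solution is not unique, convergence of the iterates of the coordinate descent (CD) method is a delicate question. For duals of strictly convex separable problems, Tseng and Bertsekas [12] proved convergence of the associated primal sequence, but needed further assumptions to obtain a dual solution. Kiwiel [8] proved primal convergence under a free-steering order, in which each coordinate is merely chosen infinitely often. Luo and Tseng [9] proved that the CD iterates themselves converge if the outer function has a positive definite Hessian at the optimum and the order is almost cyclic. Hua and Yamashita [6] extended this to $l_1$ terms and inexact steps under the same two hypotheses.

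Later work replaces the Hessian condition by the Kurdyka–Łojasiewicz inequality, for bounded iterates and either almost cyclic [14] or suitably randomized [15] orders. The standard $O(1/k)$ bounds for deterministic orders [1, 5] involve the size of a level set. Length bounds that do not depend on the order are known in special cases. Güntürk and Thao [4] proved one for relaxed projections onto subspaces, which corresponds to least squares. Voráček and Werner [13] found an energy that controls the length of a CD method for a maximum of affine functions. Some structure is necessary, because exact CD can fail to converge for a smooth convex function of two variables [2].

We show that the structure (1.1) alone suffices. Every trajectory satisfies

$$\sum_{r=s}^{t-1}\|x^{r+1}-x^r\|\le C\|x^t-x^s\|,\qquad \sum_{r\ge s}\|x^{r+1}-x^r\|\le C\operatorname{dist}(x^s,X^*). \tag{1.2}$$

For problem (1.1), this goes beyond the earlier results in three respects.

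- No regularity of the $g_j$ is required. They may have affine pieces, infinitely many kinks and arbitrarily flat minima. To our knowledge, convergence of the iterates in this generality is new even for the cyclic order.
- The blocks may overlap and may be chosen in any order.
- One constant $C$ serves for all functions $g_j$. Thus (1.2) is a counterpart for CD of the length bound of Manselli and Pucci [10] for steepest descent curves.

The proof gives no numerical estimate of $C$. It also does not cover outer functions in [6, 9] that are neither separable nor quadratic.

Section 2 introduces certificates of descent. Section 3 describes the method and certifies a single step. Section 4 proves that certificates of bounded size exist for arbitrarily many steps, and derives (1.2), convergence and rates. Section 5 contains closing remarks.

The norm is Euclidean. For $S\subseteq\{1,\dots,n\}$, $\mathbb R^S$ is the subspace of vectors supported on $S$, and $a_S$ is the projection of $a$ onto it. One-sided derivatives are written $\phi'_-$ and $\phi'_+$. A vector $c$ *conforms* to $v$ if $c_jv_j>0$ whenever $c_j\ne0$. The vectors conforming to $v$ form a closed polyhedral cone.

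## 2 Preliminaries

By adding rows with zero functions, we assume that the last $n$ rows of $A$ are the unit vectors. With $m_0:=m-n$, we write

$$F(x)=f(x)+\sum_{i=1}^n\psi_i(x_i),\qquad f(x):=\sum_{j\le m_0}g_j(\langle a_j,x\rangle),\qquad \psi_i:=g_{m_0+i}.$$

We also put

$$\partial_SF(x):=\sum_{j:\,(a_j)_S\ne0}\partial g_j(\langle a_j,x\rangle)\,(a_j)_S .$$

The next assumption is not needed for (1.2). It prevents CD from stalling at a nonoptimal point.

**Assumption 2.1.** *For $j\le m_0$, the domain of $g_j$ is open and $g_j$ is differentiable on it.*

Under this assumption, the mapping $P(x)_i:=\operatorname{prox}_{\psi_i}(x_i-\nabla_if(x))$ is continuous on $\operatorname{dom}f$, and its fixed points form $X^*$.

### 2.1 Certificates

Let $\mathbb K$ be the countable field generated by the entries of $A$. Fix finite sets $\mathbb K_1\subseteq\mathbb K_2\subseteq\cdots$ with union $\mathbb K$.

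**Definition 2.1.** A *sample* is a triple $\zeta=(j,z,\pi)$ with $\pi\in\partial g_j(z)$. We call $j$ its index and $z$ its position, and put $G'(\zeta):=\pi$. A *test* $H$ consists of convex functions $h_1,\dots,h_m:\mathbb R\to\mathbb R$ and a choice of $H'(\zeta)\in\partial h_j(z)$ for every sample. We write $H(y):=\sum_jh_j(y_j)$.

**Definition 2.2.** An *$N$-form* is an expression $\Lambda(H)=\sum_ic_iH'(\zeta_i)$ with at most $N$ terms and with $c_i\in\mathbb K_N$. It is *negative* if $\sum_ic_iG'(\zeta_i)<0$. A functional $\Phi$ on tests has an *$N$-certificate of weight $w$* if

$$\Phi(H)\le\sum_i\lambda_i\Lambda_i(H)\quad\text{for all tests }H,$$

where the $\Lambda_i$ are at most $N$ negative $N$-forms, $\lambda_i\ge0$ and $\sum_i\lambda_i=w$.

Certificates can be added. If $\Phi$ has an $N$-certificate of weight $w$ and $\Phi'$ has an $N'$-certificate of weight $w'$, then $\Phi+\Phi'$ has an $(N+N')$-certificate of weight $w+w'$.

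**Definition 2.3.** A *path* consists of finite convex functions $g_1,\dots,g_m$, finitely many points $y^0,y^1,\ldots\in\mathbb R^m$, and a weight $w_r\ge0$ for each step. For $s\le t$, put

$$\Phi_{s,t}(H):=H(y^t)-H(y^s),\qquad w(s,t):=\sum_{r=s}^{t-1}w_r .$$

The pair $(s,t)$ is *$N$-certified* if $\Phi_{s,t}$ has an $N$-certificate of weight $w(s,t)$.

**Remark 2.1.** Requiring finite functions loses nothing. Given finitely many certificates, replace each $g_j$ that takes the value $\infty$ by the maximum of the tangents $g_j(z)+\pi(\cdot-z)$ over the samples $(j,z,\pi)$ that they use, or by $0$ if there are none. These samples remain samples, so the certificates remain valid.

### 2.2 Two properties of certificates

If $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_m)$, where $\zeta_j$ has index $j$, then $H'(\boldsymbol\zeta)$ and $G'(\boldsymbol\zeta)$ denote the corresponding vectors in $\mathbb R^m$.

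**Lemma 2.1.** *For each $N$ there is a finite set $\mathcal C_N\subset\mathbb K^m$, independent of the $g_j$, with the following property. If $H\mapsto\langle H'(\boldsymbol\zeta),v\rangle$ has an $N$-certificate of weight $w$, then*

$$v=\sum_c\mu_c\,c,\qquad \mu_c\ge0,\qquad\sum_c\mu_c=w,$$

*where each $c$ in the sum lies in $\mathcal C_N$, conforms to $v$, and satisfies $\langle G'(\boldsymbol\zeta),c\rangle<0$.*

*Proof.* If $w=0$, linear tests give $v=0$. Otherwise we may scale to $w=1$.

At most $N^2+m$ samples are involved. Call a list of values on them *monotone* if, for any two samples with the same index and different positions, the value at the smaller position is at most the other value. Every test gives a monotone list, and so does $G'$. Conversely, every monotone list comes from a piecewise linear test. The monotone lists form a cone with finitely many rational generators.

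Let $\Lambda_i$ be the forms of the certificate. Let $\Pi$ be the set of $(c,\lambda)$ such that $\lambda$ lies in the unit simplex, $c$ conforms to $v$, and

$$\langle H'(\boldsymbol\zeta),c\rangle\le\sum_i\lambda_i\Lambda_i(H)\quad\text{for all tests }H. \tag{2.1}$$

It suffices to impose (2.1) on the generators, so $\Pi$ is a polyhedron defined over $\mathbb K$. Linear tests show that $c$ is a linear function of $\lambda$. Hence $\Pi$ is a polytope, and its vertices have coordinates in $\mathbb K$.

The polytope is determined by the signs of $v$, the coefficients of the forms, and the indices, coincidences and relative order of the samples. For fixed $N$ there are finitely many possibilities. Let $\mathcal C_N$ consist of the $c$-components of the vertices of all these polytopes.

The given certificate is a point $(v,\lambda)\in\Pi$, and so is a convex combination of vertices. At each vertex, (2.1) applied to the list $G'$ gives $\langle G'(\boldsymbol\zeta),c\rangle<0$. ∎

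The second lemma shows that a certificate has slack on any interval that is crossed but not sampled.

**Lemma 2.2.** *Let $\alpha\le\beta$, let $\bar\zeta$ be a sample of index $j$ and position $\alpha$, and put*

$$E_j(H):=h_j(\beta)-h_j(\alpha)-H'(\bar\zeta)(\beta-\alpha). \tag{2.2}$$

*(i) For $z,z'\in[\alpha,\beta]$, we have $|h_j(z')-h_j(z)-H'(\bar\zeta)(z'-z)|\le E_j(H)$.*

*(ii) Suppose that $y_j^t<\alpha\le\beta<y^s_j$. If a certificate of $\Phi_{s,t}$ uses no sample of index $j$ with position in $[\alpha,\beta]$, then it is also a certificate of $\Phi_{s,t}+E_j$.*

*Proof.* Part (i) holds because $h_j(z)-H'(\bar\zeta)z$ is nondecreasing on $[\alpha,\beta]$.

For (ii), replace the derivative of $h_j$ on $(\alpha,\beta)$ by the constant $H'(\bar\zeta)$. The new function is convex and has the same subdifferentials outside $[\alpha,\beta]$. We obtain a test $\tilde H$ on which the forms of the certificate take the same values as on $H$, while $\Phi_{s,t}(\tilde H)=\Phi_{s,t}(H)+E_j(H)$. ∎

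## 3 Inexact block coordinate descent method

The method places no restriction on the choice of blocks.

**Inexact block CD method:**

**Step 0:** Take $x^0\in\operatorname{dom}F$ and put $r:=0$.

**Step 1:** Select any nonempty block $S=S(r)\subseteq\{1,\dots,n\}$.

**Step 2:** Find $d\in\mathbb R^S$ satisfying Assumption 3.1. Put $x^{r+1}:=x^r+d$, increase $r$ by one, and return to Step 1.

The inexactness is described by a fixed integer $q\ge1$ and a fixed $\gamma\in(0,1]$.

**Assumption 3.1.** *At each iteration, either $d=0$ or one of the following holds.*

*(a) The point $x^r+d$ is the minimizer of $F$ on $x^r+\mathbb R^S$ nearest to $x^r$.*

*(b) There are $\xi^l\in\partial_SF(x^r+\frac lqd)$, $l=1,\dots,q$, whose mean $\xi$ is nonzero and satisfies $\langle\xi,d\rangle\le-\gamma\|\xi\|\|d\|$.*

In case (b), convexity gives $F(x^{r+1})-F(x^r)\le\langle\xi,d\rangle$. Thus $\{F(x^r)\}$ is nonincreasing. For a single coordinate, (b) only asks that a right Riemann sum of the slope along the step be negative. The usual step rules satisfy it.

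**Lemma 3.1.** *Let $d\ne0$, and let $\phi(\tau):=F(x^r+\tau d)$ be finite on $[0,1]$. If $|S|=1$, then (b) holds in each of the following cases.*

*(i) $\phi$ is strictly decreasing on $[0,1]$, and $q\ge2$.*

*(ii) $\phi(1)-\phi(0)\le c_1\phi'_+(0)<0$ and $\phi'_-(1)\le c_2|\phi'_+(0)|$ with $c_1,c_2>0$, and $q>(1+c_2)/c_1$.*

*(iii) $\phi(\tau)-\mu\tau^2/2$ is convex on $[0,1]$ and $\phi'_-(1)\le\rho\mu/2$ with $\mu>0$ and $\rho<1$, and $q>1/(1-\rho)$.*

*For any $S$, if Assumption 2.1 holds and $\nabla f$ is $L_f$-Lipschitz on $\mathbb R^n$, then a block proximal gradient step of size $\tau\le\rho/L_f$, where $\rho<1$, satisfies (b) with $q=1$ and $\gamma=(1-\rho)/(1+\rho)$.*

*Proof.* Left derivatives add term by term. So if $\phi'_-(\tau)$ is finite, it equals $\langle\xi,d\rangle$ for some $\xi\in\partial_SF(x^r+\tau d)$. It therefore suffices to show that $\sum_l\phi'_-(l/q)<0$. This is clear in case (i). In case (ii), the sum is at most

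$$q(\phi(1)-\phi(0))-\phi'_+(0)+\phi'_-(1)\le(qc_1-1-c_2)\phi'_+(0).$$

In case (iii), it is at most $q\rho\mu/2-(q-1)\mu/2$.

For the proximal gradient step, take $\xi=(\nabla f(x^{r+1})-\nabla f(x^r))_S-d/\tau$. Then $\langle\xi,d\rangle\le-(1-\rho)\|d\|^2/\tau$ and $\|\xi\|\le(1+\rho)\|d\|/\tau$. ∎

Case (ii) covers the strong Wolfe conditions. Case (iii) is a relative error criterion of the kind used in [6].

**Lemma 3.2.** *There is $N_0=N_0(A,q,\gamma)$ such that, for every step satisfying Assumption 3.1, the functional $H(Ax^{r+1})-H(Ax^r)$ has an $N_0$-certificate of some weight $w_r\ge\|d\|$. Whenever $\langle a_j,d\rangle\ne0$, it uses a sample of index $j$ at position $\langle a_j,x^{r+1}\rangle$.*

*Proof.* The case $d=0$ is trivial.

**Case (b).** Let $\zeta_{jl}$ be the samples defining $\xi^l$. For $b\in\mathbb R^S$, put

$$\Lambda_b(H):=\frac1q\sum_{l=1}^q\ \sum_{j:\,(a_j)_S\neq0}\langle a_j,b\rangle H'(\zeta_{jl}).$$

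Convexity gives $H(Ax^{r+1})-H(Ax^r)\le\Lambda_d(H)$. Fix a rational $\delta>0$ with $\delta\sqrt n<\gamma$. The unit vector $d/\|d\|$ is a convex combination of the vertices $b$ of a cube of the grid $\delta\mathbb Z^S$. These vertices come from a fixed finite set, and

$$\langle\xi,b\rangle\le(\delta\sqrt n-\gamma)\|\xi\|<0.$$

So the forms $\Lambda_b$ are negative and give a certificate of weight $\|d\|$.

**Case (a).** We use a conformal decomposition, as in [11]. The cone $\{b\in\mathbb R^S: Ab\text{ conforms to }Ad\}$ is one of finitely many polyhedral cones defined over $\mathbb K$. Fix for each of them finitely many nonzero generators in $\mathbb K^n$ of norm at most one. Write $d=\sum_k\lambda_kb^k$ with at most $n$ generators and $\lambda_k>0$. Then $\sum_k\lambda_k\ge\|d\|$.

For $0<\tau\le\lambda_k$, each coordinate of $A(x^{r+1}-\tau b^k)$ lies between those of $Ax^r$ and $Ax^{r+1}$. Since $A$ contains the unit rows, $x^{r+1}-\tau b^k$ is strictly closer to $x^r$ than $x^{r+1}$ is. Its objective value is therefore finite and larger than $F(x^{r+1})$. By convexity, $F$ decreases strictly along the segment from $x^{r+1}-\lambda_kb^k$ to $x^{r+1}$.

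Put $z^k:=x^r+\sum_{i\le k}\lambda_ib^i$. Then $\langle a_j,x^{r+1}-z^k\rangle\langle a_j,b^k\rangle\ge0$ for every $j$. Hence the increment of $g_j(\langle a_j,\cdot\rangle)$ along any piece of $[z^{k-1},z^k]$ is at most its increment along the translate of that piece by $x^{r+1}-z^k$. It follows that $F$ decreases strictly from $z^{k-1}$ to $z^k$.

As in Lemma 3.1(i), the left derivatives at the midpoint and at the end of this segment supply samples for every $j$ with $\langle a_j,b^k\rangle\ne0$. They give a negative form $\Lambda_{b^k}$, with $q=2$, such that $H(Az^k)-H(Az^{k-1})\le\lambda_k\Lambda_{b^k}(H)$. Summing over $k$ completes the proof. ∎

## 4 Finite length and convergence

Adding the certificates of many steps produces a very large certificate. The main result says that a bounded one always exists.

**Theorem 4.1.** *For every $N_0$ there is $N$ with the following property. If all pairs $(r,r+1)$ of a path are $N_0$-certified, then all its pairs $s\le t$ are $N$-certified.*

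The argument proceeds as follows.

1. From paths that violate the theorem, we extract pieces on which each coordinate of $y$ is *transient* or *recurrent*. (Lemma 4.1)
2. Recurrent coordinates generate enough slack to be treated as linear.
3. Transient coordinates force certain descent directions to remain descent directions throughout a piece. (Lemmas 4.2 and 4.3)
4. These directions give a bounded certificate, which is a contradiction.
5. The length bound, convergence and rates follow. (Theorems 4.2–4.4)

### 4.1 Families and refinements

Fix $N_0$, and consider only paths whose consecutive pairs are $N_0$-certified. A *window* $I$ is a nonempty set of consecutive indices of such a path. Let $\kappa(I)$ be the least $N\ge1$ such that all pairs in $I$ are $N$-certified. Then $\kappa$ is monotone under inclusion. For adjacent windows, addition of certificates gives

$$\kappa(I\cup I')\le\kappa(I)+\kappa(I')+N_0. \tag{4.1}$$

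Call $I$ *$N$-large* if $\kappa(I)\ge N$. Cutting greedily and using (4.1), we obtain the following fact.

**(C)** Every window splits into consecutive windows with $N\le\kappa\le N+N_0$, followed by a possibly empty remainder with $\kappa<N$. For fixed $N$, the number of pieces tends to infinity with $\kappa(I)$.

Let $(I_\nu)$ be a sequence of windows, possibly from different paths, with $\kappa(I_\nu)\to\infty$. A sequence $U=(U_\nu)$ of subsets $U_\nu\subseteq I_\nu$ is *frequent* if there is $N$ such that, for every $\nu$, each $N$-large subwindow of $I_\nu$ meets $U_\nu$. Changing finitely many members does not affect this property.

A *family* is such a sequence $(I_\nu)$ together with a frequent $T=(T_\nu)$. A *refinement* is a family obtained by passing to a subsequence, to subwindows, and to subsets of $T$. Other sets of indices are then intersected with the new windows, and frequent sets remain frequent. We usually omit $\nu$. Constants denoted by $N,N',N_1,\dots$ never depend on it.

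The definition of frequency gives a form of Brown's lemma [3].

**(B)** If $U$ is not frequent, we can pass to a subsequence of subwindows that miss $U$ and still have $\kappa\to\infty$. Hence, if a frequent set is a union of a fixed finite number of sets, one of them is frequent in some refinement.

For a subwindow $B$, let $R_j(B):=\{y_j^t:t\in B\cap T\}$. Two subwindows $B,B'$ of the same $I_\nu$, not necessarily distinct, are *separated in coordinate $j$* if $R_j(B)\le R_j(B')$ or $R_j(B')\le R_j(B)$. An inequality between sets is required for all pairs of elements.

**Definition 4.1.** In a given family, a coordinate $j$ is

- *transient* if for every $N$ there is $N'$ such that each $N'$-large subwindow contains two $N$-large subwindows separated in coordinate $j$;
- *recurrent* if there are intervals $[\alpha_j,\beta_j]\supseteq R_j(I_\nu)$ and samples $\bar\zeta_j$ of index $j$ at $\alpha_j$, both depending on $\nu$, and a number $N$ with the following property. Each $N$-large subwindow contains indices $s<t$ such that $\Phi_{s,t}+E_j$ has an $N$-certificate of weight $w(s,t)$, where $E_j$ is given by (2.2).

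Both properties pass to refinements.

**Lemma 4.1.** *Every family has a refinement in which each coordinate is transient or recurrent.*

*Proof.* It suffices to treat one coordinate $j$. Suppose that it is transient in no refinement.

We first show that any frequent $U\subseteq T$ can be *split*: after passing to a subsequence of subwindows, there are numbers $z=z_\nu$ such that $U\cap\{y_j<z\}$ and $U\cap\{y_j>z\}$ are both frequent.

Indeed, $j$ is not transient in the refinement with $U$ in place of $T$. So for some $N$ there are arbitrarily large subwindows containing no separated pair of $N$-large subwindows. Pass to these. With ranges taken over $U$, the ranges of all $N$-large $B,B'$ are nonempty, and $\min R_j(B)<\max R_j(B')$. Any $z$ strictly between the largest of these minima and the smallest of these maxima has the required property.

Splitting twice gives $z<z'$ such that

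$$T\cap\{y_j<z\},\qquad T\cap\{z<y_j<z'\},\qquad T\cap\{y_j>z'\}$$

are all frequent. For a constant $N_1$, let $V$ be the set of $s$ for which some $t(s)>s$ satisfies

$$y_j^s>z',\qquad y_j^{t(s)}<z,\qquad\kappa([s,t(s)])\le N_1 .$$

By (C) and (4.1), we can fix $N_1$ so that $V$ is frequent. For each $s\in V$, fix $t(s)$ and an $N_1$-certificate of the pair $(s,t(s))$. It uses at most $N_1^2$ samples.

Now split the middle set $N_1^2$ more times. This gives $N_1^2+1$ frequent sets $U^i\subseteq T$ on which $y_j$ takes values in pairwise disjoint closed intervals $[\alpha^i,\beta^i]\subset(z,z')$. Let $V^i$ consist of those $s\in V$ whose certificate has no sample of index $j$ in $[\alpha^i,\beta^i]$. The sets $V^i$ cover $V$. By (B), one of them is frequent after a further refinement.

For this $i$, replace $T$ by $U^i$, put $[\alpha_j,\beta_j]:=[\alpha^i,\beta^i]$, and take any sample of index $j$ at $\alpha_j$. By (C), every sufficiently large subwindow has an initial part that meets $V^i$, followed by a part with $\kappa>N_1$. It therefore contains some $s\in V^i$ together with $t(s)$. Lemma 2.2(ii) shows that $j$ is recurrent. ∎

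**Lemma 4.2.** *Let $j$ be transient. For every $N$ there is $N'$ such that any two $N'$-large subwindows $B,B'$ of $I_\nu$ can be shrunk to $N$-large subwindows that are separated in coordinate $j$.*

*Proof.* We may assume that $N$-large subwindows meet $T$. Transience gives $N$-large $B_1,B_2\subseteq B$ and $B_1',B_2'\subseteq B'$, and numbers $z,z'$, such that

$$R_j(B_1)\le z\le R_j(B_2),\qquad R_j(B_1')\le z'\le R_j(B_2').$$

If $z\le z'$, take $B_1$ and $B_2'$. Otherwise take $B_2$ and $B_1'$. ∎

### 4.2 Proof of Theorem 4.1

Suppose that the theorem fails. Then there is a family, with $T_\nu=I_\nu$. Refine it by Lemma 4.1, and let $M$ be the set of transient coordinates. Fix the intervals and samples of Definition 4.1 for $j\notin M$, and put $E:=\sum_{j\notin M}E_j$.

For $t\in T$, define $\boldsymbol\zeta(t)$ as follows. For $j\notin M$, its $j$th component is $\bar\zeta_j$. For $j\in M$, it is the sample at $y_j^t$ given by the right derivative of $g_j$. Let $p^t:=G'(\boldsymbol\zeta(t))$. Thus $p_j^t$ is independent of $t$ for $j\notin M$, and is a nondecreasing function of $y_j^t$ for $j\in M$.

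Convexity and Lemma 2.2(i) give, for $s\le t$ in $T$ and every test $H$,

$$\langle H'(\boldsymbol\zeta(s)),y^t-y^s\rangle\le\Phi_{s,t}(H)+E(H), \tag{4.2}$$

$$\Phi_{s,t}(H)-E(H)\le\langle H'(\boldsymbol\zeta(t)),y^t-y^s\rangle. \tag{4.3}$$

For $c\in\mathbb K^m$, put

$$T_c^-:=\{t\in T:\langle p^t,c\rangle<0\},\qquad T_c^+:=T\setminus T_c^- .$$

There are countably many such sets. Apply (B) to them in turn. From the $k$th refinement, choose a member with $\kappa\ge k$ that comes later in the original sequence than those already chosen. In the resulting diagonal family,

$$\text{each of the sets }T_c^\pm\text{ is frequent, or is empty for all large }\nu. \tag{4.4}$$

We keep this family from now on.

For $\sigma\in\{-1,1\}^M$, call a pair $(B,B')$ *$\sigma$-separated* if $\sigma_jy_j^t\le\sigma_jy_j^{t'}$ for all $j\in M$, $t\in B\cap T$ and $t'\in B'\cap T$. Call $\sigma$ *persistent* if, for every $N$, some $I_\nu$ contains a $\sigma$-separated pair of $N$-large subwindows.

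**Lemma 4.3.** *Let $\sigma$ be persistent, and let $c\in\mathbb K^m$ satisfy $\sigma_jc_j\ge0$ for all $j\in M$. Then one of $T_c^-$ and $T_c^+$ is empty for all large $\nu$.*

*Proof.* Otherwise both are frequent, by (4.4). A sufficiently large $\sigma$-separated pair $(B,B')$ then contains $t\in B\cap T_c^+$ and $t'\in B'\cap T_c^-$. Monotonicity gives $0\le\langle p^t,c\rangle\le\langle p^{t'},c\rangle<0$, which is impossible. ∎

**Choice of a chain of indices.** Take $N_2$ so large that the following statements hold.

- Each $N_2$-large subwindow meets $T$.
- Each $N_2$-large subwindow contains pairwise disjoint windows $[s_j,t_j]$, $j\notin M$, whose endpoints are as in the definition of recurrence. This is possible by (C).
- If a pair of $N_2$-large subwindows is $\sigma$-separated, then $\sigma$ is persistent. This is possible because there are finitely many $\sigma$.

Take $N_3\ge N_2$ so large that $N_3$-large windows remain $N_2$-large after $2m$ rounds of Lemma 4.2. By (C), cut $I_\nu$ into windows $W_1,W_2,\dots$ with $N_3\le\kappa\le N_3+N_0$ and a remainder.

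Start with $B_k:=W_{2k-1}$. For each $j\in M$, apply Lemma 4.2 first to the pairs $(B_1,B_2),(B_3,B_4),\dots$ and then to the pairs $(B_2,B_3),(B_4,B_5),\dots$. Shrinking preserves separation. In the end, every $B_k$ is $N_2$-large and each pair $(B_k,B_{k+1})$ is $\sigma^k$-separated for a persistent $\sigma^k$. Choose $t_k\in B_k\cap T$.

The window $[t_k,t_{k+1}]$ contains $W_{2k}$ and lies in $W_{2k-1}\cup W_{2k}\cup W_{2k+1}$. Add the certificates of $\Phi_{s_j,t_j}+E_j$ supplied by $W_{2k}$ to those of the at most $m+1$ remaining parts of $[t_k,t_{k+1}]$. By (4.1), there is $N_4$, independent of $k$ and $\nu$, such that

$$\Phi_{t_k,t_{k+1}}+E\ \text{ has an }N_4\text{-certificate of weight }w(t_k,t_{k+1}). \tag{4.5}$$

We may also assume that $N_4$ bounds $\kappa$ on each $[t_k,t_{k+1}]$ and on the two end portions of $I_\nu$.

**Compression of the chain.** By (4.2), (4.5) and Lemma 2.1, the vector $y^{t_{k+1}}-y^{t_k}$ is a nonnegative combination, of total weight $w(t_k,t_{k+1})$, of vectors $c\in\mathcal C_{N_4}$ that conform to it and satisfy $\langle p^{t_k},c\rangle<0$.

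Conformity implies $\sigma_j^kc_j\ge0$ for $j\in M$. Since $\mathcal C_{N_4}$ is finite, Lemma 4.3 applies to all these vectors at once when $\nu$ is large. As $t_k\in T_c^-$, we conclude that

$$\langle p^t,c\rangle<0\quad\text{for every }t\in T_\nu. \tag{4.6}$$

Let $k<l$. Summing the decompositions gives $y^{t_{l-1}}-y^{t_k}=\sum_c\mu_cc$, where $\mu_c\ge0$, $\sum_c\mu_c=w(t_k,t_{l-1})$, and each $c$ in the sum lies in $\mathcal C_{N_4}$ and satisfies (4.6). By (4.3),

$$\Phi_{t_k,t_{l-1}}(H)-E(H)\le\sum_c\mu_c\langle H'(\boldsymbol\zeta(t_{l-1})),c\rangle .$$

The forms on the right are negative by (4.6). There are at most $|\mathcal C_{N_4}|$ of them, and their coefficients lie in a fixed finite set. Adding (4.5) for the pair $(t_{l-1},t_l)$ cancels $E$. Hence $(t_k,t_l)$ is $N_5$-certified, with $N_5$ independent of $k$, $l$ and $\nu$.

Any pair in $I_\nu$ splits into at most one pair $(t_k,t_l)$ and at most two $N_4$-certified pairs. Thus $\kappa(I_\nu)\le N_5+2N_4$ for all large $\nu$. This contradicts $\kappa(I_\nu)\to\infty$ and proves Theorem 4.1. ∎

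### 4.3 The length bound and global convergence

**Theorem 4.2.** *There is $C=C(A,q,\gamma)$ such that, for all closed proper convex $g_1,\dots,g_m$, every sequence generated under Assumption 3.1 satisfies*

$$\sum_{r=s}^{t-1}\|x^{r+1}-x^r\|\le C\|x^t-x^s\|\qquad(s\le t). \tag{4.7}$$

*If $X^*\neq\emptyset$, then also*

$$\sum_{r=s}^{\infty}\|x^{r+1}-x^r\|\le C\operatorname{dist}(x^s,X^*)\qquad(s\ge0), \tag{4.8}$$

*and in particular $\{x^r\}$ converges.*

*Proof.* By Lemma 3.2 and Remark 2.1, the points $y^r=Ax^r$, $s\le r\le t$, form a path with $N_0$-certified steps. By Theorem 4.1, $(s,t)$ is $N$-certified with $N=N(A,q,\gamma)$.

Let $\boldsymbol\zeta$ consist of samples at the coordinates of $y^s$. Then $\langle H'(\boldsymbol\zeta),y^t-y^s\rangle\le\Phi_{s,t}(H)$ for all tests. If $w(s,t)>0$, Lemma 2.1 places $(y^t-y^s)/w(s,t)$ in the convex hull of a subset of $\mathcal C_N$, and this hull does not contain $0$. There are finitely many such hulls, so their distances from $0$ have a positive lower bound $\delta_0$. Therefore

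$$w(s,t)\le\|A\|\,\|x^t-x^s\|/\delta_0,$$

which gives (4.7).

For (4.8), fix $t$ and $x^*\in X^*$. Replace $g_j(z)$ by $g_j(z)+\epsilon(z-\langle a_j,x^*\rangle)^2$, and shift the slopes of the samples accordingly. For small $\epsilon>0$, the finitely many forms that certify the steps from $s$ to $t$ remain negative.

The point $x^*$ is the unique minimizer of the new objective. So the move from $x^t$ to $x^*$ is a step of type (a) for that objective, with $S=\{1,\dots,n\}$. Append this step and apply the preceding argument. It gives $w(s,t)\le C\|x^*-x^s\|$. Let $t\to\infty$ and minimize over $x^*$. ∎

**Theorem 4.3.** *Let Assumptions 2.1 and 3.1 hold. Suppose that every coordinate belongs to infinitely many blocks $S(r)$, and that*

$$\|(x^{r+1}-P(x^{r+1}))_{S(r)}\|\to0,$$

*which is automatic for exact steps. If $X^*\ne\emptyset$, then $\{x^r\}$ converges to a point $x^\infty\in X^*$, and $\|x^r-x^\infty\|\le C\operatorname{dist}(x^r,X^*)$ for all $r$. If $X^*=\emptyset$, then $\|x^r\|\to\infty$.*

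*Proof.* Suppose that $X^*\neq\emptyset$ or that $\{x^r\}$ has a bounded subsequence. By (4.8) or (4.7), respectively, the sequence has finite length and a limit $x^\infty$. Lower semicontinuity gives $x^\infty\in\operatorname{dom}F$. Passing to the limit along the iterations with $i\in S(r)$ gives $x_i^\infty=P(x^\infty)_i$ for every $i$. Hence $x^\infty\in X^*$. Both assertions follow, the estimate being a consequence of (4.8). ∎

In particular, consider the minimization of a strictly convex separable cost with real-valued conjugate under linear equalities and inequalities, which includes the setting of [12]. Its dual satisfies Assumption 2.1. Thus the multipliers generated by free-steering relaxation, with the exact steps (a), converge to a dual solution whenever one exists.

**Example 4.1.** Let $0<\rho<1$ and $F(x)=|y_1|+|y_2|$, where $y_1=x_1+\rho x_2$ and $y_2=x_2-\rho x_1$. Starting from $y=(1,0)$, exact cyclic CD visits $(0,\rho),(-\rho^2,0),(0,-\rho^3),\dots$. Its steps have lengths $1,\rho,\rho^2,\dots$, while $\|x^0\|\le1$. So $C\ge1/(1-\rho)$, although the columns of $A$ are orthogonal and have equal norms.

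Hence $C$ cannot be bounded in terms of the dimensions and the condition number of $A$. It is not even locally bounded in $A$. For $\rho=1$, the same points form a cycle of exact minimizations, so a tie-breaking rule such as the one in (a) is necessary.

### 4.4 Convergence rates

In this subsection, Assumption 3.1 holds and, for $j\le m_0$, the function $g_j$ has an $L$-Lipschitz derivative on $\mathbb R$, where $L>0$. The regularizers $\psi_i$ remain arbitrary. The constants $C_1,C_2$ depend only on $A,q,\gamma$.

The next lemma is a nonlinear analogue of an inequality of Kirchheim, Kopecká and Müller [7] for products of projections. Its constant does not grow with $t-s$.

**Lemma 4.4.** *For all $s\le t$,*

$$\|\nabla f(x^t)-\nabla f(x^s)\|^2\le C_1L\,(F(x^s)-F(x^t)).$$

*Proof.* Take the path and the $N$-certificate of $(s,t)$ from the proof of (4.7). Let $\hat G$ be the test formed by the finite functions of Remark 2.1, with $\hat G'(j,z,\pi)=\pi$. If $y_j^t\neq y_j^s$, then the $j$th function of $\hat G$ is at most $g_j$, and it agrees with $g_j$ at $y_j^t$ by the last assertion of Lemma 3.2. Hence $\Phi_{s,t}(\hat G)\ge F(x^t)-F(x^s)$.

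Fix $j\le m_0$ with $y_j^s\ne y_j^t$. The samples of the certificate cut the interval between $y_j^s$ and $y_j^t$ into at most $N^2+1$ pieces. On one piece $[\alpha,\beta]$,

$$\Delta:=g_j'(\beta)-g_j'(\alpha)\ge\frac{|g_j'(y_j^t)-g_j'(y_j^s)|}{N^2+1}.$$

Define $H$ from $\hat G$ by replacing $g_j'$ on $(\alpha,\beta)$ with its value at the endpoint nearer to $y_j^t$. The numbers $g_j'(\alpha)$ and $g_j'(\beta)$ remain subgradients at $\alpha$ and $\beta$. So we may take $H'=\hat G'$ on all samples of the certificate. Then

$$0\ge\Phi_{s,t}(H)=\Phi_{s,t}(\hat G)+\int_\alpha^\beta|h_j'-g_j'|\ge F(x^t)-F(x^s)+\frac{\Delta^2}{2L}.$$

Since $\nabla f(x)=\sum_{j\le m_0}g_j'(\langle a_j,x\rangle)a_j$, the lemma follows. ∎

Let $0=r_0<r_1<\cdots$ be such that the blocks $S(r)$, $r_k\le r<r_{k+1}$, cover $\{1,\dots,n\}$. We call these ranges *sweeps*. Their lengths need not be bounded.

**Theorem 4.4.** *Suppose that $X^*\ne\emptyset$ and that, for some $\theta\ge0$ and all $r$,*

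$$\operatorname{dist}(0,\partial_{S(r)}F(x^{r+1}))^2\le\theta\,(F(x^r)-F(x^{r+1})). \tag{4.9}$$

*Let $F^*$ be the optimal value, $e_k:=F(x^{r_k})-F^*$ and $D:=\operatorname{dist}(x^0,X^*)$. Then*

$$e_k\le\frac{\max\{e_0,\ 2C_2(1+C)^2(L+\theta)D^2\}}{k+1}.$$

*If, in addition, $F(x^r)-F^*\ge\eta\operatorname{dist}(x^r,X^*)^2$ for some $\eta>0$ and all $r$, then*

$$e_{k+1}\le\Big(1+\frac{\eta}{C_2(L+\theta)}\Big)^{-1}e_k,\qquad\|x^r-x^\infty\|\le C\sqrt{e_k/\eta}\quad(r\ge r_k).$$

Exact steps satisfy (4.9) with $\theta=0$. Proximal gradient steps of a fixed size satisfy it by the estimates in the proof of Lemma 3.1.

*Proof.* For a coordinate $i$, let $r$ be the last iteration of sweep $k$ with $i\in S(r)$. Then $x_i^{r_{k+1}}=x_i^{r+1}$. By (4.9) and Lemma 4.4,

$$\operatorname{dist}\big(0,\nabla_if(x^{r_{k+1}})+\partial\psi_i(x_i^{r_{k+1}})\big)^2\le2(\theta+C_1L)(e_k-e_{k+1}).$$

Summing over $i$ and using the subgradient inequality, we get

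$$e_{k+1}^2\le C_2(L+\theta)\operatorname{dist}(x^{r_{k+1}},X^*)^2\,(e_k-e_{k+1}). \tag{4.10}$$

By (4.8), the distance is at most $(1+C)D$. We may assume $D>0$. Then $e_k\ge e_{k+1}+e_{k+1}^2/\Gamma$, where $\Gamma:=C_2(1+C)^2(L+\theta)D^2$.

Put $K:=\max\{e_0,2\Gamma\}$. If $e_{k+1}>K/(k+2)$, then

$$e_k>\frac{K(k+4)}{(k+2)^2}\ge\frac K{k+1}.$$

The first assertion follows by induction. Under the growth condition, (4.10) gives $\eta e_{k+1}\le C_2(L+\theta)(e_k-e_{k+1})$, which is the linear rate. The bound on $\|x^r-x^\infty\|$ follows from (4.8). ∎

## 5 Conclusions

For sums of convex ridge functions, the length of a block CD trajectory is bounded by a fixed multiple of its displacement. The multiple is the same for all convex functions and all update orders. Within this class, neither the Hessian condition nor the almost cyclic rule of [6, 9] is needed for convergence of the iterates. The result also supplies, for this class, the inexact block extension proposed in [6].

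Two questions remain. The first is to bound $C$ explicitly for rational $A$. By Example 4.1, such a bound must involve more than the dimensions and the condition number. The second is whether (1.2) persists after adding a smooth, strongly convex, nonseparable function of a linear image of $x$.
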